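# Limits of Doubly High-Dimensional Contextual Bandits: Reactive Contexts and Approximate Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chen, Wainwright and Zhao model joint assortment and pricing by a bandit with mean reward $a^\top\Theta x$, where $a\in\mathbb R^{d_a}$ and $x\in\mathbb R^{d_x}$. Their regret bound assumes that contexts are independent of the past and that $\Theta$ has rank $r$. We determine the cost of dropping either assumption, for a single target, unit-ball actions, Gaussian noise of known level $\sigma$, and $\|\Theta\|_{\rm op}\le\sigma$.

Suppose first that the covariance of the Gaussian contexts may react to the history. For $d_x\ge2d_a$ and $T\ge rd_ad_x^2$, the minimax time-averaged regret is $\sigma\sqrt{rd_ad_x/T}$ up to a factor of order $\log T$. This exceeds the rate for independent contexts by as much as $\sqrt{d_a}$, up to logarithms. For ranks above $2\log T$ and $T\ge r^2d_ad_x^3$, adapting to an unknown rank has a further polynomial cost, which we characterize.

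For independent contexts, we find the minimax regret under any prescribed upper bounds on the singular values. One efficient policy attains all of these rates within a factor of order $\log^2T$.

## 1. Introduction

A retailer that learns online usually treats its customers as a stream on which it has no influence. Yet past offers and past sales can change who arrives next. Such feedback is often considered harmless, because standard guarantees for linear bandits hold even for adversarial contexts.

In high dimensions, the retailer also has to discover the few latent factors that drive revenue, without knowing how many there are. This raises a question: how much regret can latent factors save, and does the saving survive when contexts react to the past? We answer both parts for the model of Cai et al. (2023).

### 1.1. Background and Our Approach

For i.i.d. Gaussian contexts and a rank-$r$ matrix, Cai et al. bound the time-averaged regret by $\tilde O(\sigma d_x\sqrt r\,T^{-1/6})$, plus a term for a burn-in of roughly $(d_a+d_x)^6$ rounds. They ask for a tighter bound and a matching lower bound. They also motivate nearly low-rank matrices, which their theorem does not treat, and stress that their policy does not need the rank. We quote the arXiv version of their paper throughout.

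With independent contexts, a factor can be detected long before it can be estimated, because even a poor estimate is slightly correlated with future rewards. Our policy amplifies this correlation by subspace iteration. It uses the same correlation to check whether any factor has been missed.

Our main lower bound removes the correlation. The environment keeps one posterior mean for each possible location of the factors and draws the next context orthogonal to all of them. This deletes at most $d_a$ of the $d_x$ context directions and requires no knowledge of $\Theta$. Every hypothesis then predicts the same mean reward, so the firm cannot learn where to explore.

### 1.2. Main Contributions

All results concern one target, unit-ball actions, known Gaussian noise level $\sigma$, and $\|\Theta\|_{\rm op}\le\sigma$.

1. **A nearly tight lower bound for reactive contexts.** For $d_x\ge2d_a$ and $T\ge rd_ad_x^2$, every policy has worst-case regret at least of order $\sigma\sqrt{rd_ad_x/T}$.

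2. **The price of an unknown rank.** Suppose also that $2\log T\le r_0\le r/2$ and $T\ge r^2d_ad_x^3$. Then the worst-case regrets of any policy at ranks $r_0$ and $r$ have product at least of order $\sigma^2rd_ad_x/T$. This trade-off is attained up to logarithms.

3. **The minimax rate for approximate low rank.** With independent contexts and singular values at most $s_1\ge s_2\ge\cdots$, the minimax regret is
$$\Big(\sum_i\min\big\{s_i^2,\ \sigma^2(d_a^2+i\,d_x)/T\big\}\Big)^{1/2}$$
up to a factor of order $\log^2T$, for every $T\ge2$. The policy needs neither the $s_i$ nor $T$.

### 1.3. Related Literature

**Low-rank and multi-task bandits.** Jun et al. (2019) and Huang et al. (2021) study bilinear rewards in which the learner chooses both arguments. Lee et al. (2024) treat a low-rank assortment model with two-sided features.

Multi-task linear bandits are closer to our setting. With one task per context coordinate, the lower bound of Yang et al. (2021) and the upper bound of Yang et al. (2022) have the form of our independent-context rate at exact rank. That upper bound takes the rank as an input. Our additions for independent contexts are arbitrary spectra and adaptation to them.

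**Adversarial contexts and model selection.** Reductions to online regression (Foster and Rakhlin 2020, Foster et al. 2020, Zhu et al. 2022) lead to bounds of order $\sqrt{rd_a(d_a+d_x)/T}$. Theorem 2 is an instance of that method, included to show that Theorem 1 is sharp. We know of no earlier matching lower bound for this model.

Jin (2026) uses adaptive action sets in lower bounds for unstructured linear bandits. Regret trade-offs between nested models appear in Marinov and Zimmert (2021) and Zhu and Nowak (2022). Ours holds on a fixed Euclidean ball and disappears when contexts are independent.

**Estimation tools.** Noisy subspace iteration is analyzed by Hardt and Price (2014) and Balcan et al. (2016), and used in bandits by Huang et al. (2021). Our oversampling calculation follows Halko et al. (2011). Estimating an error more cheaply than correcting it goes back to Kong and Valiant (2018), and Foster et al. (2019) use this for model selection. The Gaussian-prior and curvature arguments on the ball descend from Rusmevichientong and Tsitsiklis (2010).

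### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. In algorithms and proofs, $m=d_a$, $n=d_x$ and $d=\min(m,n)$. The vector $s(\Theta)$ lists the singular values in decreasing order, with $s_i=0$ for $i>d$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. Throughout, $T\ge2$.

### 1.5. Outline

Section 2 defines the model and Section 3 the policies. Section 4 states the results and outlines their proofs. Section 5 concludes. Complete proofs are in the supplementary material.

## 2. Problem Formulation

### 2.1. Rewards and Contexts

In round $t$, the firm sees $x_t\in\mathbb R^{d_x}$, chooses $a_t\in\mathbb R^{d_a}$ with $\|a_t\|\le1$, and observes
$$y_t=a_t^\top\Theta x_t+\varepsilon_t,\qquad \varepsilon_t\overset{\rm iid}\sim N(0,\sigma^2).$$
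Policies may randomize. Exploratory actions must also lie in the ball, whereas the perturbations of Cai et al. may leave it.

A *context rule* $\chi$ maps the earlier contexts, actions and rewards to a matrix $0\preceq S_t\preceq I$. Given the past, $x_t\sim N(0,S_t)$. We call general rules *reactive*, and the rule $S_t\equiv I$ *independent*.

### 2.2. Regret

The time-averaged regret is
$$\mathcal R_T(\pi,\Theta,\chi)=\frac1T\sum_{t=1}^T\mathbb E\big[\|\Theta x_t\|-a_t^\top\Theta x_t\big].$$
We omit $\chi$ for independent contexts. Given the past, the expected regret of any round is at most $2\|\Theta\|_F$.

The worst reactive regret at rank $r$ is
$$\mathcal W_T(\pi,r)=\sup_\chi\ \sup\big\{\mathcal R_T(\pi,\Theta,\chi):\ \operatorname{rank}\Theta\le r,\ \|\Theta\|_{\rm op}\le\sigma\big\}.$$
For $s_1\ge\dots\ge s_d\ge0$, define
$$\mathcal C(s)=\{\Theta:s_i(\Theta)\le s_i\text{ for all }i\},\qquad \mathcal E_T(s)=\sum_{i=1}^d\min\Big\{s_i^2,\ \frac{\sigma^2(d_a^2+i\,d_x)}T\Big\}.$$

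## 3. Algorithms

Algorithm 1 is designed for independent contexts. It runs phases with budgets $N=4n,8n,16n,\dots$ until it commits or the horizon ends. Each phase has two steps.

### 3.1. Step 1: Learning the Representation

A *probe* plays a fixed action $a$ for a given number of fresh rounds and regresses $y$ on $B^\top x$ by least squares. Here $B$ has orthonormal columns, and the result estimates $B^\top\Theta^\top a$. Probes give two noisy matrix products.

- **Context product.** Given $A\in\mathbb R^{m\times p}$ with orthonormal columns, draw a uniformly random $p\times p$ orthogonal matrix $O$. Probe each column of $AO$ for $\lceil N/p\rceil$ rounds with $B=I$. Collect the results as columns and multiply on the right by $O^\top$. This estimates $\Theta^\top A$.
- **Action product.** Given $B$, probe each of $e_1,\dots,e_m$ for $\lceil N/m\rceil$ rounds. Collect the results as rows. This estimates $\Theta B$.

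For each $k\in\{1,2,4,\dots\}$ with $4k\le d$ and $16(m^2+kn)\le N$, form a candidate $W_k$ as follows.

1. Let $A$ be an orthonormal basis of a uniformly random $4k$-dimensional subspace of $\mathbb R^m$.
2. Repeat $\lceil\log_2m\rceil$ times: orthonormalize the context product of $A$ to get $B$, then orthonormalize the action product of $B$ to get a new $A$.
3. Take one more context product $Y$ of $A$, and set $W_k=AY^\top$.

The zero matrix is also a candidate. If $N\ge4mn$, so is the action product of $B=I$.

### 3.2. Step 2: Auditing and Committing

Draw $a$ uniformly from the unit sphere. Probe it twice with $B=I$, for $N$ rounds each, obtaining $\hat b_1,\hat b_2$. For each candidate $W$, compute
$$Z(W)=m\,\langle\hat b_1-W^\top a,\ \hat b_2-W^\top a\rangle.$$
Let $\zeta=2\sigma^2(m^2+n)/N$. Define $\hat e(W)$ as the median of $2\cdot10^5\,(Z(W)+110\zeta)$ over $\lceil20\log T\rceil$ independent repetitions.

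Let $\widehat W$ minimize $\hat e$. If
$$\hat e(\widehat W)\le\frac N{4T}\|\widehat W\|_F^2,\tag{1}$$
play an action maximizing $a^\top\widehat Wx_t$ in every remaining round. Otherwise start the next phase.

**Remark 1 (Adaptivity).** The rank is not an input. If the horizon is unknown, restart with horizons $2,4,8,\dots$. The main computations are least squares and orthonormalization, and the running time is polynomial.

### 3.3. A Policy for Reactive Contexts

Algorithm 2 takes $T$ and a parameter $\gamma>0$. It is not computationally efficient.

For each $r\le d$, let $\mathcal N_r$ be a $(2\sigma/T)$-net, in operator norm, of the matrices with rank at most $r$ and norm at most $\sigma$. Covering the two factors separately gives $\log|\mathcal N_r|\le r(m+n)\log(3T)$. Give each member of $\mathcal N_r$ the initial weight $2^{-r}/|\mathcal N_r|$. Let $[\cdot]$ clip each coordinate to $[-\Lambda,\Lambda]$, where $\Lambda=4\sigma\sqrt{\log T}$.

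In round $t$, let $\hat\theta_t$ be the weighted average of the vectors $[Wx_t]$. Draw $j_t$ uniformly from $\{1,\dots,m\}$.

- With probability $p_t=\min\{1,\gamma/\|\hat\theta_t\|\}$, play $e_{j_t}$ and multiply the weight of each $W$ by $\exp\{-([e_{j_t}^\top Wx_t]-[y_t])^2/(8\Lambda^2)\}$.
- Otherwise play $\hat\theta_t/\|\hat\theta_t\|$ and keep the weights.

## 4. Regret Analysis

### 4.1. Bounds for Reactive Contexts

**Theorem 1.** *Let $d_x\ge2d_a$ and $1\le r\le d_a$, and let $\pi$ be any policy.*

*(a) If $T\ge rd_ad_x^2$, then*
$$\mathcal W_T(\pi,r)\ge c\,\sigma\sqrt{rd_ad_x/T}.$$

*(b) If $T\ge r^2d_ad_x^3$ and $r_0$ is an integer with $2\log T\le r_0\le r/2$, then*
$$\mathcal W_T(\pi,r_0)\,\mathcal W_T(\pi,r)\ge c\,\sigma^2\,rd_ad_x/T.$$

*Both bounds hold even if every $S_t$ must be an orthogonal projection of rank at least $d_x-d_a$.*

**Theorem 2.** *For every $\gamma>0$, Algorithm 2 satisfies, simultaneously for all $r\ge1$,*
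$$\mathcal W_T(\pi_\gamma,r)\le3\gamma+C\,\frac{\sigma^2\,r\,d_a(d_a+d_x)\log^2T}{\gamma T}.$$

**Remark 2 (Sharpness).** Let $d_x\ge2d_a$ and $\gamma_r=\sigma\log T\sqrt{rd_ad_x/T}$. The choice $\gamma=\gamma_r$ matches part (a) within a factor $C\log T$. Any $\gamma\in[\gamma_{r_0},\gamma_r]$ gives regret $O(\gamma)$ at rank $r_0$ and $O(\gamma_r^2/\gamma)$ at rank $r$. This matches part (b) within a factor $C\log^2T$.

**Remark 3 (Unknown rank).** Under the conditions of part (b), every policy exceeds the minimax regret by a factor of at least $c(r/r_0)^{1/4}/\log T$ at one of the two ranks. Both lower limits on $T$ in Theorem 1 are below $(d_a+d_x)^6$. The obstruction is therefore present at the horizons that Cai et al. consider.

### 4.2. Bounds for Independent Contexts

**Theorem 3.** *Let the contexts be independent.*

*(a) For every $s$ and every policy, $\ \sup_{\Theta\in\mathcal C(s)}\mathcal R_T(\pi,\Theta)\ge\frac1{34}\sqrt{\mathcal E_T(s)}$.*

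*(b) For every $\Theta$ with $\|\Theta\|_{\rm op}\le\sigma$, Algorithm 1, with or without restarts, satisfies*
$$\mathcal R_T(\pi,\Theta)\le C\log^2T\,\sqrt{\mathcal E_T(s(\Theta))}.$$

Since $\mathcal E_T$ is monotone in $s$, the two parts match on $\mathcal C(s)$ whenever $s_1\le\sigma$.

**Remark 4 (The value of independence).** At rank $r$, the rate is at most $\sigma\sqrt{r(d_a^2+rd_x)/T}$ up to logarithms, and one policy is nearly optimal at every rank. For $r=1$ and $d_x=d_a^2$, this is $\sigma d_a/\sqrt T$. Theorem 1 gives $\sigma d_a^{3/2}/\sqrt T$, although its rule deletes at most a fraction $1/d_a$ of the context directions.

**Corollary 1.** *With independent contexts, the minimax regret over $\{\|\Theta\|_*\le\sigma\}$ lies between $c\psi$ and $C\psi\log^2T$, where*
$$\psi=\sigma\min\Big\{1,\ \Big(\frac{d_a^2}T\Big)^{1/4}+\Big(\frac{d_x}T\Big)^{1/6},\ d_a\sqrt{\frac{d_x}T}\Big\}.$$

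**Remark 5 (The exponent $1/6$).** If $d_x\ge d_a^2$ and $d_x\le T\le d_a^3d_x$, then $\psi\asymp\sigma(d_x/T)^{1/6}$. The exponent of Cai et al. thus improves to $1/2$ at exact rank, but is optimal on the nuclear-norm ball throughout this window. The window ends before their burn-in does, so this does not make their theorem tight.

### 4.3. Proof Sketch

#### 4.3.1. Hiding the Factors

Fix $0\le r_0\le r/2$ and put $n'=n-r_0$. Split $x_t=(z_t,\xi_t)$ and $a_t=(a_t^0,a_t^\perp)$, with first parts in $\mathbb R^{r_0}$. Let $\Theta_0$ be the rank-$r_0$ matrix with mean reward $\sigma\langle a^0,z\rangle$. We measure exploration outside the first $r_0$ coordinates by
$$Q=\sum_{t\le T}\|a_t^\perp\|^2(1+q_t)^2,\qquad q_t=\|\xi_t\|^2/n'.$$

**Proposition 1.** *Let $1\le r\le m\le n/2$ and $N\ge rmn^2$, and put $\eta=\sqrt{rmn/N}$. There is a rule $S_t=I_{r_0}\oplus\Pi_t$, where $\Pi_t$ is a projection of corank at most $m$, with the following property. If a policy has $\mathbb EQ\le N$ under $\Theta_0$ and this rule, then under the same rule some $\Theta$ with rank at most $r$ and $\|\Theta\|_{\rm op}\le\sigma$ gives it regret at least*
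$$c\,\sigma\,\eta^2/(\sqrt{r_0}+\eta).$$

For Theorem 1(a), we take $r_0=0$, and the horizon bounds $Q$. For Theorem 1(b), small regret at $\Theta_0$ bounds $Q$.

#### 4.3.2. Bounding the Error and the Regret of Algorithm 1

The next three statements assume independent contexts and $\|\Theta\|_{\rm op}\le\sigma$.

**Proposition 2.** *In a phase with budget $N$, some candidate has $\mathbb E\|W-\Theta\|_F^2\le C\,\mathcal E_N(s(\Theta))$.*

No spectral gap is needed. The proof uses the spare columns of the iteration to cancel the noise along the leading singular vectors.

**Lemma 1.** *Given any candidate $W$, with probability at least $1-T^{-6}$,*
$$\|W-\Theta\|_F^2\le\hat e(W)\le C(\|W-\Theta\|_F^2+\zeta).$$

**Lemma 2.** *If $W\ne0$ and $\|W-\Theta\|_F\le\delta\|\Theta\|_F$ with $0<\delta\le1$, then the action $Wx/\|Wx\|$ has expected regret at most $C\delta^2\log(e/\delta)\|\Theta\|_F$.*

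Rule (1) balances this loss against the cost of further exploration.

## 5. Conclusions and Future Directions

In this model, independence of the contexts allows the action and context dimensions to enter the regret additively. It also makes adaptation to the spectrum nearly free. Deleting a few history-dependent context directions removes both benefits.

Our rules are worst-case constructions, and we do not claim that real demand follows them. Open questions include the reactive rate when $T<rd_ad_x^2$, adaptation between ranks below $2\log T$, the logarithmic factors, and sharp rates for several targets or $\|\Theta\|_{\rm op}\gg\sigma$.

# Supplementary Material: Technical Details for Proofs

## EC.1. Gaussian Facts

**(F1)** A standard Gaussian $h\times k$ matrix $G$ satisfies $\mathbb P(\|G\|_{\rm op}>\sqrt h+\sqrt k+u)\le e^{-u^2/2}$ for $u\ge0$. If $h\ge k+2$, then $\mathbb E(G^\top G)^{-1}=I/(h-k-1)$.

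**(F2)** Give a parameter vector the prior $N(0,\Sigma)$, and observe its inner products with adaptively chosen vectors $\phi_1,\phi_2,\dots$ in $N(0,\sigma^2)$ noise. The posterior before round $t$ is Gaussian, with the usual linear-regression mean. Its covariance is $\Sigma_t=\Sigma^{1/2}(I+J)^{-1}\Sigma^{1/2}$, where $J=\sigma^{-2}\sum_{u<t}\Sigma^{1/2}\phi_u\phi_u^\top\Sigma^{1/2}$. Since $(I+J)^{-1}\succeq I-J$,
$$\Sigma\succeq\Sigma_t\succeq\Sigma-\sigma^{-2}\sum_{u<t}\Sigma\phi_u\phi_u^\top\Sigma.$$
This applies under any context rule, because the rule and the policy depend on the parameter only through the history.

**(F3)** For $x\sim N(0,I)$, matrices $A\ne0$ and $D$, and $u>0$,
$$\mathbb P(\|Ax\|\le u)\le\frac{\sqrt e\,u}{\|A\|_F},\qquad \mathbb E\big[\|Dx\|^2\mathbf 1\{\|Ax\|\le u\}\big]\le\frac{\sqrt e\,u\,\|D\|_F^2}{\|A\|_F}.$$
To see this, bound the indicator by $\sqrt e\exp(-\|Ax\|^2/2u^2)$. The exponential has mean $\det(I+A^\top A/u^2)^{-1/2}\le u/\|A\|_F$. Tilting by it gives a centered Gaussian with covariance at most $I$.

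**(F4)** A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|\ge(\frac2\pi\mathbb E\|g\|^2)^{1/2}$ and $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. The lower tail of $\chi_h^2/h$ at $v<1$ and its upper tail at $v>1$ are each at most $(ve^{1-v})^{h/2}$.

## EC.2. Proof of Proposition 1

**Hypotheses.** Put $k=r-r_0$ and $K=\lfloor(m-r_0)/k\rfloor$, so that $m/4\le Kk\le m-r_0$. Choose $K$ disjoint blocks $a^1,\dots,a^K$ of $k$ coordinates of $a^\perp$. For a small universal $c_1\le1/40$, set
$$w^2=c_1\sigma^2Kkn'/N.$$
Then $w^2\le c_1\sigma^2$ and $w^2k\asymp\sigma^2\eta^2$.

Under hypothesis $j$, the mean reward is
$$\sigma\langle a^0,z\rangle+\langle a^j,D\xi\rangle,$$
where $D\in\mathbb R^{k\times n'}$ has independent $N(0,w^2/n')$ entries. The corresponding matrix has rank at most $r$. Its operator norm is at most $\sigma$ whenever $\|D\|_{\rm op}\le\sigma$.

**The rule.** Let $M_t^j$ and $\Sigma_t^j$ be the posterior mean and covariance of $D$ under hypothesis $j$. They are computed from the features $\phi_u^j=a_u^j\otimes\xi_u$ and responses $y_u-\sigma\langle a_u^0,z_u\rangle$ for $u<t$, so they are functions of the history.

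Let $\Pi_t$ project onto $\bigcap_j\ker M_t^j$. Its corank is at most $Kk$, so its rank is at least $n-m\ge n'/2$. We use this one rule under $\Theta_0$ and under every hypothesis. It guarantees
$$M_t^j\xi_t=0\qquad\text{for all }j,t.\tag{2}$$
Let $\mathbb P_0$ be the law under $\Theta_0$, and $\mathbb P_j$ the law under hypothesis $j$ with $D$ drawn from its prior.

**Some block receives little exploration.** Put $Q_j=\sum_t\|a_t^j\|^2(1+q_t)^2$. Since $\sum_jQ_j\le Q$, we can fix $j$ with $\mathbb E_0Q_j\le N/K$.

Condition on the past and on $(x_t,a_t)$. The response $y_t-\sigma\langle a_t^0,z_t\rangle$ is $N(0,\sigma^2)$ under $\mathbb P_0$. By (2), it is $N(0,\sigma^2(1+\nu_t))$ under $\mathbb P_j$, where
$$0\le\nu_t=\sigma^{-2}(\phi_t^j)^\top\Sigma_t^j\phi_t^j\le(w^2/\sigma^2)\|a_t^j\|^2q_t.$$
The Kullback–Leibler divergence of the first law from the second is $\frac12\{\log(1+\nu_t)+(1+\nu_t)^{-1}-1\}\le\nu_t^2/4$.

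Contexts and actions have the same conditional laws under both measures. The chain rule therefore gives, for the observed histories,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{w^4N}{4\sigma^4K}=\frac{c_1^2Kk^2n'^2}{4N}\le\frac{c_1^2}4.$$
Markov's and Pinsker's inequalities yield $\mathbb P_j(Q_j\le10N/K)\ge0.8$.

**The hidden reward remains large.** Fix $t$ and put $g=D\xi_t$. Given the past and $(x_t,a_t)$, the vector $g$ is Gaussian under $\mathbb P_j$, with mean zero and covariance at most $w^2q_tI_k$. As $\mathbb Eq_t^2\le3$, (F4) gives $\mathbb E_j\|g\|^4\le9w^4k^2$.

With probability at least $0.8$, the terms of $Q_j$ before round $t$ sum to at most $10N/K$. On this event, which is determined by the past, $\sum_{u<t}\|\phi_u^j\|^2\le10n'N/K$. There (F2) gives
$$\mathbb E_j[\|g\|^2\mid\text{past}]=\operatorname{tr}\big(\Sigma_t^j(I_k\otimes\Pi_t)\big)\ge\frac{w^2k}2-\frac{10w^4N}{\sigma^2n'K}=w^2k\Big(\frac12-10c_1\Big)\ge\frac{w^2k}4.$$
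Hence $\mathbb E_j\|g\|^2\ge w^2k/5$. The Paley–Zygmund inequality gives $\mathbb P_j(\|g\|^2\ge w^2k/10)\ge1/900$.

**Regret.** By (2), the policy's expected reward in round $t$ is at most $\sigma\mathbb E\|z_t\|$. Its Bayes regret in that round is therefore at least
$$\mathbb E_j\Big[\sqrt{\sigma^2\|z_t\|^2+\|g\|^2}-\sigma\|z_t\|\Big]\ge\mathbb E_j\frac{\|g\|^2}{2\sigma\|z_t\|+\|g\|}\ge\frac{c_2w^2k}{\sigma\sqrt{r_0}+w\sqrt k}.\tag{3}$$
The last step uses the independence of $z_t$ and $g$, and $\mathbb P(\|z_t\|^2\le2r_0)\ge1/2$. The constant $c_2$ does not depend on $c_1$.

It remains to discard the event $\|D\|_{\rm op}>\sigma$. Since $k\le n'$ and $w\le\sigma/4$, (F1) bounds its probability by $e^{-\sigma^2/8w^2}$. Also $\mathbb E\|\Theta\|_F^2=\sigma^2r_0+w^2k\le2\sigma^2k$. By Cauchy–Schwarz, the event contributes at most $3\sigma\sqrt k\,e^{-\sigma^2/16w^2}$ to the Bayes regret.

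The right side of (3) is at least $c_2w^2\sqrt k/(2\sigma)$. Since $w^2/\sigma^2\le c_1$, a small enough $c_1$ makes the discarded contribution at most half of (3). Averaging over $t$, some admissible $D$ has regret at least half of (3). ∎

## EC.3. Proof of Theorem 1

**Part (a).** Take $r_0=0$. Every policy has $\mathbb EQ\le\sum_t\mathbb E(1+q_t)^2\le6T$. Apply Proposition 1 with $N=6T$.

**Part (b).** Let $\rho$ be the worst regret of $\pi$ at rank $r_0$, over projection rules of corank at most $m$. Consider any such rule of the form $I_{r_0}\oplus\Pi_t$. Under $\Theta_0$, the regret in round $t$ is at least
$$\sigma\|z_t\|(1-\|a_t^0\|)\ge\sigma\|z_t\|\,\|a_t^\perp\|^2/2.$$
Rounds with $\|z_t\|\ge\sqrt{r_0}/4$ and $q_t\le8$ therefore contribute at most $CT\rho/(\sigma\sqrt{r_0})$ to $\mathbb EQ$.

By (F4) and $n'\ge r_0\ge2\log T$, we have $\mathbb P(\|z_t\|<\sqrt{r_0}/4)\le1/T$ and $\mathbb P(q_t>8)\le T^{-4}$. Since $z_t$ is independent of $q_t$, the first event contributes at most $6/T$ per round. By Cauchy–Schwarz, the second contributes at most $C/T^2$. Thus
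$$\mathbb EQ\le C+CT\rho/(\sigma\sqrt{r_0}).$$

Part (a) at rank $r_0$ gives $T\rho/(\sigma\sqrt{r_0})\ge c\sqrt{mnT}\ge c\,rmn^2$. For a large universal $C'$, the choice $N=C'T\rho/(\sigma\sqrt{r_0})$ therefore satisfies both $N\ge rmn^2$ and $N\ge\mathbb EQ$. This holds for every rule of the stated form, including the one that Proposition 1 supplies for this $N$.

Since $\eta\le1\le\sqrt{r_0}$, the proposition gives regret at rank $r$ of at least
$$\frac{c\,\sigma\,rmn}{N\sqrt{r_0}}=\frac{c\,\sigma^2rmn}{C'T\rho}.\qquad∎$$

## EC.4. Proof of Theorem 2

Put $\theta_t=\Theta x_t$ and $\Delta_t=\hat\theta_t-\theta_t$, and let $\varphi$ be the angle between $\theta_t$ and $\hat\theta_t$. The law of cosines bounds the regret of the greedy action by
$$\|\theta_t\|(1-\cos\varphi)\le\|\Delta_t\|^2/(2\|\hat\theta_t\|).$$
That action is used only when $p_t=\gamma/\|\hat\theta_t\|$. Exploration costs at most $2\|\hat\theta_t\|+2\|\Delta_t\|$. Using $2\|\Delta_t\|\le\gamma+\|\Delta_t\|^2/\gamma$, the conditional regret of the round is at most
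$$3\gamma+2p_t\|\Delta_t\|^2/\gamma.\tag{4}$$

Choose $W\in\mathcal N_r$ within $2\sigma/T$ of $\Theta$. Let $E$ be the set of exploration rounds. Write $\hat f_t,f_t,f_t^W$ for coordinate $j_t$ of $\hat\theta_t,\theta_t,Wx_t$.

Square loss on $[-\Lambda,\Lambda]$ is $1/(8\Lambda^2)$-exp-concave. The weighted average therefore loses at most $8\Lambda^2\log(1/w_0)$ against any expert of initial weight $w_0$ (Cesa-Bianchi and Lugosi 2006, Section 3.3). Hence
$$\sum_{t\in E}\big\{(\hat f_t-[y_t])^2-([f_t^W]-[y_t])^2\big\}\le C\sigma^2r(m+n)\log^2T.$$

To remove the clipping, use
$$([f_t^W]-[y_t])^2\le(f_t^W-y_t)^2,\qquad(\hat f_t-y_t)^2\le(\hat f_t-[y_t])^2+4y_t^2\mathbf 1\{|y_t|>\Lambda\}.$$
On $E$, we have $y_t=f_t+\varepsilon_t$. Given the past and $j_t$, the variable $f_t+\varepsilon_t$ is centered Gaussian with variance at most $2\sigma^2$. So the indicator terms have total expectation $O(\sigma^2)$. Also $\sum_t\mathbb E(f_t^W-f_t)^2\le4\sigma^2/T$.

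The noise is independent of the decision to explore, so taking expectations gives
$$\frac1m\sum_t\mathbb E\,p_t\|\Delta_t\|^2=\mathbb E\sum_{t\in E}(\hat f_t-f_t)^2\le C\sigma^2r(m+n)\log^2T.$$
Substituting into (4) proves the theorem. ∎

## EC.5. Proof of Theorem 3(a)

Let $w_1\ge\dots\ge w_d\ge0$ satisfy $w_i\le s_i/6$, and set $w_i=0$ for $i>d$. We use two priors with independent centered Gaussian entries. The *column prior* has $\operatorname{Var}\Theta_{ij}=w_j^2/m$. The *row prior* has $\operatorname{Var}\Theta_{ij}=w_i^2/n$.

Under either prior, $\mathbb E\|\Theta\|_F^2=\|w\|^2$. By (F1) and $s_i(GD)\le\|G\|_{\rm op}s_i(D)$, we have $\mathbb P(\Theta\notin\mathcal C(s))\le e^{-8}$. Two applications of (F4) give $\mathbb E\|\Theta x_t\|\ge(2/\pi)\|w\|$.

Let $M_t$ be the posterior mean before round $t$. Since $x_t$ is independent of the past, the policy earns at most $\mathbb E\|M_tx_t\|\le(\mathbb E\|M_t\|_F^2)^{1/2}$. Suppose that
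$$\mathbb E\|M_t\|_F^2\le\|w\|^2/9\qquad\text{for all }t\le T.\tag{5}$$
Discarding $\Theta\notin\mathcal C(s)$ by Cauchy–Schwarz, some $\Theta\in\mathcal C(s)$ then has regret at least $(2/\pi-1/3-2e^{-4})\|w\|\ge\|w\|/4$.

To verify (5), put $\alpha^2=\sigma^2m^2/T$ and $\beta^2=\sigma^2n/T$. By (F2),
$$\mathbb E\|M_t\|_F^2=\mathbb E\operatorname{tr}(\Sigma-\Sigma_t)\le\sigma^{-2}\sum_{u<t}\mathbb E\sum_{i,j}(\operatorname{Var}\Theta_{ij})^2a_{u,i}^2x_{u,j}^2.$$
This is at most $\sum_jw_j^4/\alpha^2$ for the column prior and $w_1^4/\beta^2$ for the row prior.

For the column prior, take $w_i=\min(s_i,\alpha)/6$. Then (5) holds.

For the row prior, let $k$ be the largest index with $s_k^2\ge k\beta^2$, or $0$ if there is none. Take $w_i=\min(s_i,\beta\sqrt{k+1})/6$. If $k=0$, then $w_1^4/\beta^2\le w_1^2/36$. If $k\ge1$, then $w_1^4/\beta^2\le k^2\beta^2/324\le\|w\|^2/9$. So (5) holds in both cases, and $36w_i^2\ge\min(s_i^2,i\beta^2)$ for every $i$.

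Finally, $\mathcal E_T(s)\le\sum_i\min(s_i^2,\alpha^2)+\sum_i\min(s_i^2,i\beta^2)$. One of the two choices therefore has $\|w\|^2\ge\mathcal E_T(s)/72$, and $4\sqrt{72}<34$. ∎

## EC.6. Proof of Proposition 2

**Noise in the products.** In a probe, the omitted term $a^\top\Theta(I-BB^\top)x+\varepsilon$ is Gaussian, independent of $B^\top x$, and has variance at most $2\sigma^2$. Suppose $B$ has $p$ columns and the probe lasts $\ell\ge4p$ rounds. Its error is then spherically symmetric and has a density. By (F1), its covariance is at most $(4\sigma^2/\ell)I$. When $B=I$, its law does not depend on $a$.

Fix an admissible $k$ and put $\lambda^2=\sigma^2(m^2+kn)/N$. All probes are long enough, because $N\ge16(m^2+kn)$ and $4k\le m$. Given the past, the error $G$ of either product has $4k$ columns, has a density, and satisfies
$$GO\overset d=G\ \text{ for every orthogonal }O,\qquad\mathbb E\|G\|_F^2\le64k\lambda^2.$$
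The invariance comes from the random rotation in the context product, and from the independent spherical rows in the action product.

**Lemma 3.** *Let $G$ have $4k$ columns, a density, and the invariance above. Fix $H\in\mathbb R^{k\times4k}$, $\omega_0\in\mathbb R^{4k}$, and $V$ with $k$ orthonormal columns. There is a random $\omega$ such that*
$$H\omega=H\omega_0,\quad V^\top G\omega=0,\quad\mathbb E\|\omega\|^2\le2\|\omega_0\|^2,\quad\mathbb E\|G\omega\|^2\le\frac{2\|\omega_0\|^2}{3k}\mathbb E\|G\|_F^2.$$

*Proof.* Choose a $3k$-dimensional subspace $\mathcal L\subseteq\ker H$. After projecting $\omega_0$, we may assume $\omega_0\perp\mathcal L$. The space $\mathcal K=\ker(V^\top G)$ is a uniformly random $3k$-dimensional subspace. Let $\omega$ be the shortest vector in $\mathcal K\cap(\omega_0+\mathcal L)$.

This vector depends only on $\mathcal K$. To compute its law, write $\mathcal K=\ker\Gamma$ for a standard Gaussian $k\times4k$ matrix $\Gamma$. The restriction $\Gamma_{\mathcal L}$ is almost surely onto, and it is independent of $\Gamma\omega_0$. Hence $\omega=\omega_0-\Gamma_{\mathcal L}^+\Gamma\omega_0$, and (F1) gives
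$$\mathbb E\|\omega\|^2=\|\omega_0\|^2\Big(1+\frac k{2k-1}\Big)\le2\|\omega_0\|^2.$$

Given $\mathcal K$, the law of $G$ is invariant under rotations that preserve $\mathcal K$. With $P_{\mathcal K}$ the projection onto $\mathcal K$,
$$\mathbb E[\|G\omega\|^2\mid\mathcal K]=\frac{\|\omega\|^2}{3k}\,\mathbb E[\|GP_{\mathcal K}\|_F^2\mid\mathcal K].$$
By invariance, the last conditional expectation does not depend on $\mathcal K$. It is therefore at most $\mathbb E\|G\|_F^2$. ∎

**The recursion.** Write $s=s(\Theta)$, and let $U,V$ hold the top $k$ left and right singular vectors. For $i\le k$, define
$$\kappa_i(A)=\min\{\|\omega\|^2:U^\top A\omega=e_i\}.$$
Define $\kappa_i(B)$ in the same way using $V$. Put $\mu^2=4s_{k+1}^2+86\lambda^2$, and consider any $i\le k$ with $s_i^2\ge2\mu^2$.

For a context product, apply Lemma 3 with $H=U^\top A$ and with $\omega_0$ attaining $\kappa_i(A)$. The vector $b=(\Theta^\top A+G)\omega/s_i$ lies in the span of the new $B$, and $V^\top b=e_i$. Consequently,
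$$\kappa_i(B)\le\|b\|^2\le1+\frac{2s_{k+1}^2\|\omega\|^2+2\|G\omega\|^2}{s_i^2},\qquad\mathbb E[\kappa_i(B)\mid A]\le1+\frac{\mu^2}{s_i^2}\kappa_i(A).$$
The action product gives the same inequality with $A$ and $B$ exchanged.

The initial $A$ spans the columns of a Gaussian $m\times4k$ matrix $\Gamma$. The vector $\Gamma(U^\top\Gamma)^+e_i$ and (F1) show that initially $\mathbb E\kappa_i(A)\le1+(m-k)/(3k-1)\le m$. After $2\lceil\log_2m\rceil$ products, the recursion gives $\mathbb E\kappa_i(A)\le1+3\mu^2/s_i^2$.

If $\omega$ attains $\kappa_i(A)$, then $\|A\omega-u_i\|^2=\kappa_i(A)-1$. Thus
$$s_i^2\,\mathbb E\|(I-AA^\top)u_i\|^2\le3\mu^2.$$
This bound also holds trivially when $s_i^2<2\mu^2$. Summing over $i$ and adding the error of the final product,
$$\mathbb E\|W_k-\Theta\|_F^2\le3k\mu^2+\sum_{i>k}s_i^2+64k\lambda^2\lesssim\sum_{i>k/2}s_i^2+k\lambda^2.\tag{6}$$

**Choosing $k$.** Let $k_*$ be the largest $i$ with $s_i^2\ge64\sigma^2(m^2+in)/N$, or $0$ if there is none. Then $\sum_{i>k_*}s_i^2\le64\,\mathcal E_N(s)$. If $k_*=0$, the zero candidate suffices.

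Otherwise choose a power of two $k\in[2k_*,4k_*)$. Since $s_1\le\sigma$, we have $N\ge16(m^2+kn)$. The first $k_*$ terms of $\mathcal E_N(s)$ show that $k\lambda^2\lesssim\mathcal E_N(s)$. If $4k\le d$, use (6). If $4k>d$, then $N\ge4mn$, and the action product of $I$ has mean squared error at most $4\sigma^2m^2n/N\le64k\lambda^2$. ∎

## EC.7. Proofs of Lemmas 1 and 2

Put $D=\Theta-W$ and $F=\|\Theta\|_F$.

**Lemma 1.** Let $X=m\|D^\top a\|^2$. Given $a$, the statistic $Z(W)$ has mean $X$ and variance at most $2X\zeta+\zeta^2$. By Chebyshev's inequality, $|Z(W)-X|\le X/2+110\zeta$ with probability at least $0.99$.

Since $\mathbb EX=\|D\|_F^2$, we have $X\le100\|D\|_F^2$ with probability at least $0.99$. Write $a=g/\|g\|$ with $g$ standard Gaussian. Then $\|g\|^2\le100m$ with probability at least $0.99$. By (F3), $\|D^\top g\|^2\ge10^{-3}\|D\|_F^2$ with probability at least $0.94$.

The last two events give $X\ge10^{-5}\|D\|_F^2$. So each repetition satisfies both claimed bounds with probability at least $0.9$. By Hoeffding's inequality, the median fails with probability at most $e^{-0.32\cdot20\log T}\le T^{-6}$. ∎

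**Lemma 2.** The unit vectors along $\Theta x$ and $Wx$ differ by at most $2\|Dx\|/\|\Theta x\|$. The regret at $x$ is therefore at most
$$2\min\{\|\Theta x\|,\ \|Dx\|^2/\|\Theta x\|\}.$$
By (F3), the event $\|\Theta x\|\le\delta F$ contributes at most $2\sqrt e\,\delta^2F$. Each shell $u/2<\|\Theta x\|\le u$ contributes at most $4\sqrt e\,\delta^2F$, and $\lceil\log_2(1/\delta)\rceil$ shells cover $(\delta F,F]$. The event $\|\Theta x\|>F$ contributes at most $2\delta^2F$. ∎

## EC.8. Proof of Theorem 3(b)

Write $\mathcal E_T=\mathcal E_T(s(\Theta))$ and $F=\|\Theta\|_F$. If $\mathcal E_T=F^2$, the trivial bound $2F$ suffices. Otherwise $\sigma^2(m^2+n)/T<s_1^2\le\sigma^2$, and hence
$$T>m^2+n,\qquad\mathcal E_T\ge\sigma^2(m^2+n)/T,\qquad\mathcal E_T\ge F^2n/T.\tag{7}$$
Put $N_*=C_1T\sqrt{\mathcal E_T}/F$ for a large constant $C_1\ge4$. By (7), $N_*\ge4n$.

**Exploration.** Phase lengths are deterministic, and a completed phase has $N\le T$. For such a phase, $\mathcal E_N\le(T/N)\mathcal E_T$ and $\zeta\le2(T/N)\mathcal E_T$.

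Suppose also that $N\ge N_*$. There are at most $\log_2m+2$ candidates. By Proposition 2, Markov's inequality and Lemma 1, with probability at least $0.8$,
$$\|\widehat W-\Theta\|_F^2\le\hat e(\widehat W)\le C\frac TN\mathcal E_T\le\frac{NF^2}{16T}.$$
In that case $\|\widehat W\|_F\ge3F/4$, so (1) holds and the policy commits.

Phases use fresh data. The budget $\bar N$ of the last phase started therefore satisfies $\mathbb E\bar N\le2N_*\sum_{j\ge0}(0.4)^j\lesssim N_*$. All phases together take $O(\bar N\log^2T)$ rounds, each with expected regret at most $2F$.

**Commitment.** If all audits are accurate, (1) implies $\|\widehat W-\Theta\|_F\le\|\widehat W\|_F/2$. Then $\|\widehat W\|_F\le2F$ and $\|\widehat W-\Theta\|_F^2\le F^2\bar N/T$. By Lemma 2, the remaining rounds cost $O(F\bar N\log T)$ in total.

Some audit fails with probability $O(T^{-4})$, which adds $O(F)$. Altogether,
$$T\mathcal R_T\lesssim FN_*\log^2T\asymp T\sqrt{\mathcal E_T}\log^2T.$$

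**Restarts.** Since $T\mathcal E_T$ is nondecreasing, $T\sqrt{\mathcal E_T}$ grows by a factor of at least $\sqrt2$ when $T$ doubles. The bounds for successive restarts thus sum geometrically. The last horizon is at most $2T$, and $\mathcal E_{2T}\le\mathcal E_T$. ∎

## EC.9. Proof of Corollary 1

Scale so that $\sigma=1$. By Theorem 3, it suffices to show that $\sup\{\mathcal E_T(s):\sum_is_i\le1\}\asymp\psi^2$. Use $\alpha,\beta$ from EC.5 and put $h=\alpha+\beta^{2/3}$, so that $\psi^2\asymp\min\{1,h,m^2n/T\}$.

Since $s_i\le1/i$,
$$\min(s_i^2,\alpha^2)\le\alpha s_i,\qquad\min(s_i^2,i\beta^2)\le s_i^{4/3}(i\beta^2)^{1/3}\le\beta^{2/3}s_i.$$
Hence $\mathcal E_T(s)\le h$. Also $\mathcal E_T(s)\le1$ and $\mathcal E_T(s)\le d\alpha^2+d^2\beta^2\asymp m^2n/T$.

Conversely, $k$ singular values equal to $1/k$ give $\mathcal E_T(s)\asymp\min\{1/k,\ k\alpha^2+k^2\beta^2\}$. Take $k=1$ if $h\ge1$, $k=\lfloor1/h\rfloor$ if $1/d\le h<1$, and $k=d$ if $h<1/d$. In each case $\mathcal E_T(s)\gtrsim\psi^2$. ∎
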